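# Counting the Pulses that Launch Rotating Waves in Bistable Gene Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many on–off pulses, applied to one gene, are needed to drive a bistable gene ring from rest onto an unstable oscillation. We consider unidirectional positive feedback rings with linear degradation and exactly three steady states, all hyperbolic. Let the middle steady state have $\nu$ unstable eigenvalues. We show that for every $k<\nu/2$, and every pulse magnitude able to switch the ring, some train of $k$ pulses of that magnitude makes the trajectory converge to a rotating wave with $k$ humps. For a generic state-dependent input gain, no train of fewer pulses of equal magnitude does so. For every gain, at least $(k+1)/2$ pulses are needed. If $\nu\ge3$, then every pulse on the switching separatrix leads to a one-hump wave, and none leads to the saddle. This explains the long oscillations observed near the separatrix of the eight species repressilator.

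## I. Introduction

In this paper we study what pulses can do to a bistable system besides switching it. Sootla, Oyarzún, Angeli and Stan [1] showed that, for monotone bistable systems, the pulses that switch and those that do not are divided by a monotone curve in the magnitude–duration plane, the *switching separatrix*. In simulations of a ring of eight repressors they saw oscillations that lasted longer as the pulse approached this curve. They related these to an unstable periodic orbit, which they described as very hard to compute.

Longer rings have further unstable periodic orbits, in which several humps of expression travel around the ring. Which of these do the pulses on the separatrix select? Can the others be reached by adding pulses, and if so, how many are needed and how strong must they be?

We keep the open-loop setting of [1]. A *$k$-train* of magnitude $\mu>0$ with durations $\theta=(\theta_1,\dots,\theta_{2k-1})$, all positive, is the input

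$$
u(t)=\begin{cases}\mu & T_{2j-2}\le t<T_{2j-1},\quad j=1,\dots,k,\\ 0&\text{otherwise,}\end{cases}
\qquad T_j=\theta_1+\dots+\theta_j,\quad T_0=0. \tag{1}
$$

The train ends at time $T=T_{2k-1}$. A $1$-train is a pulse in the sense of [1].

The unforced dynamics of rings is well understood. Mallet-Paret and Smith [2] proved a Poincaré–Bendixson theorem by counting sign changes, and Gedeon and Mischaikow [3] described the attractor level by level in this count. In particular, we do not claim the existence of waves as new.

The closest work on reaching the waves is that of Strelkowa and Barahona [4], [5]. They induced long transients near the one-hump wave numerically with a single kick. They did not observe the higher waves from random initial conditions, and called them "essentially unobservable and uncontrollable" [4]. Later developments of pulse control, such as [6], [7], take a stable steady state as the target. Feldbaum's theorem (see [8]) counts the switchings of time-optimal controls, but for linear systems with real eigenvalues, whereas waves are associated with complex ones.

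*Contributions.* We consider rings with exactly three steady states, all hyperbolic, the middle one having $\nu$ unstable eigenvalues. Our main result is that, for $k<\nu/2$, some $k$-train leads to a $k$-hump wave, although such a wave has at least $2k-1$ unstable directions. The required magnitude does not depend on $k$: any magnitude that can switch the ring will do. We show that $k$ is the least possible number of pulses for a generic input gain, and for every gain if $k\le2$. For $\nu\ge3$ we also show that all pulses on the switching separatrix lead to one-hump waves.

The tools are classical. Counting the sign changes of $\dot x$ goes back to Smillie [9], and Rolle-type counts and $L^1$-minimal polynomials belong to the theory of Tchebycheff systems [10]. The new step is to restrict attention to trains that end while the last gene of the ring is still rising and still below its saddle value. We show that these trains carry a non-zero Brouwer degree.

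*Organisation.* Section II recalls the sign-counting theory and formulates the problem. Section III states the results, and Section IV applies them to the repressilator of [1]. The proofs are collected in the Appendix.

*Notation.* Indices of species are taken modulo $n$. We write $x\le y$ and $x\ll y$ for componentwise weak and strict inequality, and $\mathbf 1$ for the vector of ones. Sign changes of a finite sequence are counted after deleting zeros.

## II. Preliminaries

Consider a ring of $n\ge3$ species with an input acting on the first:

$$
\begin{aligned}
\dot x_1&=h_1(x_n)-d_1x_1+g(x_1)u,\\
\dot x_i&=h_i(x_{i-1})-d_ix_i,\qquad i=2,\dots,n.
\end{aligned}\tag{2}
$$

We write (2) as $\dot x=f(x,u)$, call $g$ the *gain*, and call the ring *unforced* if $u=0$.

For $z\in\mathbb R^n$, let $N^-(z)$ be the number of sign changes of $z$ around the ring after deleting zeros. Let $N^+(z)$ be the largest number obtainable by replacing the zeros with $\pm1$. Both numbers are even, $N^-$ is lower semicontinuous, and $N^+$ is upper semicontinuous. The number $N^-(z)$ equals the number of sign changes of the sequence $z_1,\dots,z_n$, rounded up to an even integer.

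**Proposition 1** ([2], [11]; see also [12])**.** *Consider*

$$\dot z_i=a_i(t)z_i+b_i(t)z_{i-1},\qquad i=1,\dots,n, \tag{3}$$

*with continuous coefficients and $b_i>0$.*

1. *Every non-zero solution satisfies $N^+(z(t))\le N^-(z(s))$ for $s<t$.*
2. *Let the coefficients be periodic or constant, and order the Floquet multipliers as $|\alpha_1|\ge\dots\ge|\alpha_n|$. For every odd $l<n$ we have $|\alpha_l|>|\alpha_{l+1}|$. Non-zero vectors in the real invariant subspace of $\alpha_1,\dots,\alpha_l$ have $N^+\le l-1$. Non-zero vectors in the complementary invariant subspace have $N^-\ge l+1$.*

**Proposition 2** ([2])**.** *Let the $h_i$ be smooth with $h_i'>0$. The $\omega$-limit set of a bounded solution of the unforced ring is a steady state, a non-constant periodic orbit, or a set of steady states together with orbits connecting them.*

### A. Problem Formulation

The following **assumptions** hold throughout the paper.

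**A1.** The functions $h_i:\mathbb R\to\mathbb R$ are smooth and bounded, $h_i'>0$ and $d_i>0$. The gain belongs to the set $\mathcal G$ of $C^1$ functions with $g,g'$ bounded and $\inf g>0$. We equip $\mathcal G$ with the uniform $C^1$ norm.

**A2.** The unforced ring has exactly three steady states, and they are hyperbolic.

Rings with an even number of repressions take the form (2) after changing the signs of some coordinates. Under A1, the system is monotone and solutions with bounded inputs are bounded in forward time.

Put $\kappa_1(a)=a$ and $\kappa_i(a)=h_i(\kappa_{i-1}(a))/d_i$ for $i\ge2$, and let

$$D(a)=d_1a-h_1(\kappa_n(a)).$$

The steady states are the points $\kappa(a)$ with $D(a)=0$, so they are ordered: $s^0\ll s^u\ll s^1$. By hyperbolicity the zeros of $D$ are simple. Hence $D>0$ on $(s^0_1,s^u_1)$ and $D<0$ on $(s^u_1,s^1_1)$.

The characteristic equation at a steady state is $\prod(\zeta+d_i)=\prod h_i'$. It shows that $s^0$ and $s^1$ are stable and that $s^u$ has exactly one positive eigenvalue. The number $\nu$ of eigenvalues of $s^u$ with positive real part is therefore odd. Since the trace is negative, $\nu<n$.

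A *wave* is a non-constant periodic orbit $p$ of the unforced ring. The difference $p-s^u$ solves a system of the form (3). By Proposition 1 and periodicity, $N^-(p(t)-s^u)=N^+(p(t)-s^u)=2k$ for a constant $k$. We call $k$ the number of *humps*: it counts the arcs of the ring on which $p$ exceeds $s^u$.

A train *leads to* a steady state or a wave if the solution of (2) with $x(0)=s^0$ converges to it. As in [1], $\mathcal S^-$ and $\mathcal S^+$ denote the sets of pulses that lead to $s^0$ and $s^1$, respectively. Both sets are open, so the switching separatrix meets neither. Our **control problem** is to find the least number of pulses in a train that leads to a $k$-hump wave.

### B. Mechanism of Wave Selection

Define

$$\mu_{\min}=\max\{D(a)/g(a):\ s^0_1\le a\le s^u_1\}.$$

**Proposition 3.** *Let $x(t)$, $t\ge0$, solve the unforced ring with $x(0)\ne s^u$.*

1. *We have $N^-(x(t)-s^u)\le N^-(\dot x(t))$.*
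2. *The solution converges to a steady state or a wave. Every wave has at least one hump, and each coordinate $p_i$ of a wave takes values on both sides of $s^u_i$.*
3. *If the limit is $s^u$, then $N^-(x(t)-s^u)\ge\nu+1$ for all $t$. If it is a $k$-hump wave, then $N^-(x(t)-s^u)\ge2k$ for all $t$, with equality for large $t$.*

*Moreover, every train with $\mu\le\mu_{\min}$ leads to $s^0$, while for $\mu>\mu_{\min}$ every sufficiently long pulse leads to $s^1$.*

Thus $\mu_{\min}$ is the minimal switching magnitude of [1]. The unforced flow cannot create sign changes, so all humps must be created while the train lasts. This yields a lower bound on the number of pulses. The converse is harder, because humps tend to collapse or merge, and the durations must be tuned so that none of them ever does.

## III. Theoretical Results

We begin with the restriction that holds for every gain.

**Theorem 1.** *Let A1–A2 hold.*

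1. *If an $m$-train leads to a $k$-hump wave, then $k\le2m-1$. This remains true if the pulses have different magnitudes.*
2. *Let $\nu\ge3$. Every pulse outside $\mathcal S^-\cup\mathcal S^+$, and in particular every pulse on the switching separatrix, leads to a one-hump wave. Along any sequence of pulses converging to such a pulse, the number of times that each $x_i$ crosses $s^u_i$ tends to infinity.*

In a planar toggle switch, a threshold pulse leads to the saddle. For $\nu\ge3$ this never happens, not even at isolated points of the separatrix. The bisection used in [1] to compute the separatrix therefore also approximates a wave.

Our main result shows that each further pulse can supply a further hump.

**Theorem 2.** *Let A1–A2 hold and let $\mu>\mu_{\min}$.*

1. *Let $1\le k\le(\nu-1)/2$. Then some $k$-train of magnitude $\mu$ leads to a $k$-hump wave, and $x_n$ increases and stays below $s^u_n$ until this train ends. For every compact interval $I\subset(\mu_{\min},\infty)$, there is a compact connected set of such trains $(\mu,\theta)$ whose magnitudes cover $I$.*
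2. *Let $(\nu+1)/2\le k\le n/2$. Then some train of at most $k$ pulses of magnitude $\mu$ leads either to $s^u$ or to a $k$-hump wave. If $n$ is even, some train of at most $n/2$ pulses of magnitude $\mu$ leads to $s^u$.*

By Proposition 3, the condition on $\mu$ cannot be weakened. The connected sets in statement 1 play the role of the switching separatrix for waves with $k$ humps.

Theorems 1 and 2 give the same number of pulses for $k=1,2$. For larger $k$ the next result closes the gap for generic gains. Note that the waves themselves do not depend on $g$.

**Theorem 3.** *Fix $h_i$ and $d_i$ satisfying A1–A2. There is a residual, hence dense, set of gains $g\in\mathcal G$ such that the following holds for every magnitude $\mu$ and every $k$. No train of fewer than $k$ pulses leads to a $k$-hump wave, and no train of fewer than $(\nu+1)/2$ pulses leads to $s^u$.*

Combining the three theorems gives the answer to our control problem.

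**Corollary 1.** *Let A1–A2 hold, $\mu>\mu_{\min}$ and $1\le k\le(\nu-1)/2$. Let $m_k$ be the least number of pulses of magnitude $\mu$ that leads to some $k$-hump wave. Then $(k+1)/2\le m_k\le k$ for every gain, and $m_k=k$ for the gains of Theorem 3.*

## IV. Illustration on the Generalised Repressilator

The repressilator of [1], with its first input, is

$$\dot x_i=h(x_{i-1})-x_i+\delta_{i1}u,\qquad h(a)=\frac{40}{1+a^3}+\frac12,$$

with $n=8$. We allow other even $n$ as well. Trajectories from the steady states stay in $x_i>1/2$, so we may modify $h$ on $a<1/4$ to make it smooth and bounded with $h'<0$ on $\mathbb R$. Changing the sign of every second coordinate then gives (2) with $g=1$.

The equation $h(a)=a$ has its root in $(2.6,2.7)$, where $\gamma=|h'(a)|$ lies in $(2,2.4)$. The steady states correspond to fixed points of $H=h\circ h$. Since $h$ has negative Schwarzian derivative (cf. [13]), $(H')^{-1/2}$ is strictly convex on $a>1/2$, and so $H'=1$ at no more than two points. It follows that $H$ has exactly three fixed points, with $H'<1$ at the outer two. The eigenvalues at the symmetric state $s^u$ are

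$$-1+\gamma\exp(2\pi\mathrm i j/n),\qquad j=0,\dots,n-1.$$

For $n=8,12,18$ they lie off the imaginary axis, and $\nu=3,5,7$, respectively.

*Eight species.* Every pulse on the separatrix leads to a one-hump wave. The number of oscillations grows without bound as a pulse approaches a point of the separatrix, which accounts for the observation in [1]. No single pulse leads to the symmetric state, but for every $\mu>\mu_{\min}$ some train of at most four pulses does. Two pulses suffice unless the ring has a two-hump wave, a possibility that we have not excluded.

*Twelve and eighteen species.* For every $\mu>\mu_{\min}$, two pulses are necessary and sufficient to reach a two-hump wave. With eighteen species, three pulses reach a three-hump wave.

## V. Conclusion and Discussion

We have shown that, for $k<\nu/2$, a ring satisfying A1–A2 can be driven onto a $k$-hump wave by $k$ pulses of any switching magnitude, and that for generic gains this number is minimal. More humps call for more pulses, but not for stronger ones.

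The results have three limitations. First, the waves are unstable, so a small timing error generally produces a long transient rather than a permanent oscillation. Second, if there are several $k$-hump waves, Theorem 2 does not say which one is reached. Third, for a prescribed gain such as $g=1$ and for $k\ge3$, we know only that $(k+1)/2\le m_k\le k$. We do not know whether $m_k<k$ ever occurs.

## Appendix: Proofs

### Proof of Proposition 3

Put $z=x-s^u$.

**A. Statement 1.** If $z_{i-1}\ge0>z_i$, then $\dot x_i>0$. If $z_{i-1}\le0<z_i$, then $\dot x_i<0$. Going around the ring, take the first non-zero entry of $z$ after each sign change. At these indices $\dot x$ has alternating strict signs, which proves the claim.

**B. Statement 3.** Let $z(t)\to0$, and suppose that $N^-(z(t))\le\nu-1$ at some time, hence at all later times. Let $\Pi$ be the spectral projection onto the unstable subspace at $s^u$. By Proposition 1, the closed cone $\{N^-\le\nu-1\}$ meets the stable subspace only at the origin. Hence $\|z\|\le C\|\Pi z\|$ on this cone.

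Choose a positive definite quadratic form $V$ on the unstable subspace whose derivative along the linearisation is positive definite. The nonlinear terms are $o(\|z\|)$, so $V(\Pi z(t))$ is positive and increasing for large $t$. This contradicts $z\to0$.

For a $k$-hump wave, semicontinuity gives $N^-=N^+=2k$ in a neighbourhood of the wave. The claim then follows from Proposition 1.

**C. Statement 2.** Repeat step B in reversed time with the closed cone $\{N^+\ge\nu+1\}$. It shows that a non-zero solution with $z\to0$ as $t\to-\infty$ has $N^+(z)\le\nu-1$ at all times. Thus no orbit is homoclinic to $s^u$. An $\omega$-limit set containing $s^0$ or $s^1$ is a single point. Proposition 2 now gives convergence to a steady state or a wave.

Any $x\gg s^u$ lies between $\kappa(a)$, with $a$ slightly larger than $s^u_1$, and a vector $M$ with $d_iM_i\ge\sup h_i$. The solution from $\kappa(a)$ is non-decreasing and the one from $M$ is non-increasing. Both converge to $s^1$, and so does the solution from $x$. Likewise every $x\ll s^u$ is attracted to $s^0$. Hence no wave has zero humps.

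If a wave had $p_i\ge s^u_i$ at all times, then variation of constants over $(-\infty,t]$ would give $p_{i+1}\ge s^u_{i+1}$, and so on around the ring. The wave would have zero humps. The same argument applies to $p_i\le s^u_i$.

**D. The magnitude $\mu_{\min}$.** Let $\mu\le\mu_{\min}$ and let $a$ attain the maximum defining $\mu_{\min}$. Then $f(\kappa(a),u)\le0$ for $0\le u\le\mu$. Hence $x(t)\le\kappa(a)\ll s^u$ for every train, and the train leads to $s^0$.

Let $\mu>\mu_{\min}$. The response to the constant input $\mu$ is non-decreasing and converges to some $\kappa(a)$ with $D(a)=\mu g(a)$. This forces $a>s^u_1$, so $x(t)\gg s^u$ for large $t$. ∎

### Proof of Theorem 1

Let $y=\dot x$. During the first pulse $y\gg0$ for $t>0$. Between switching times $y$ solves a system of the form (3), so $N^-(y)$ does not increase. At each of the $2m-1$ switching times $T_1,\dots,T_{2m-1}$ only $y_1$ jumps, which raises $N^-(y)$ by at most two. By Proposition 3,

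$$N^-(x(T)-s^u)\le N^-(f(x(T),0))\le4m-2.$$

Convergence to a $k$-hump wave therefore requires $2k\le4m-2$.

For $m=1$ we have $y_2(T)>0$, so $x(T)\ne s^u$. If $\nu\ge3$, then $2<\nu+1$, and Proposition 3 excludes convergence to $s^u$. A pulse outside $\mathcal S^-\cup\mathcal S^+$ thus leads to a wave, which has exactly one hump. Along its trajectory each $x_i-s^u_i$ changes sign infinitely often. Any finite number of these sign changes persists for nearby pulses, by continuous dependence. ∎

### Auxiliary results for Theorem 2

The proof of Theorem 2 requires four lemmas. The first is a count of Budan–Fourier type.

For a function $\phi$ on $[t_0,T)$, let $S(\phi)$ be the supremum of those $r$ for which $\phi$ takes the strict signs $+,-,+,\dots$ at some points $t_1<\dots<t_r$. In particular, $S(\phi)=0$ if $\phi\le0$.

**Lemma 1.** *Let $\phi_0$ be piecewise continuous with $S(\phi_0)<\infty$. For $i\ge1$, let $\phi_i$ be absolutely continuous on $[t_0,T]$ with*

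$$\dot\phi_i=a_i\phi_i+b_i\phi_{i-1},\qquad\phi_i(t_0)\le0,$$

*where $a_i,b_i$ are bounded and $b_i>0$. Put $r_i=S(\phi_i)$. Then, for $i\ge1$:*

*(a) $r_{i-1}\ge r_i$.*

*(b) $r_{i-1}>r_i$ if $\phi_i(T)=0$ and either $\phi_i(t_0)<0$ or $r_i\ge1$.*

*(c) For $j\ge i$, the sequence $\phi_i(T),\dots,\phi_j(T)$ has at most $r_i-r_j$ sign changes.*

*Proof.* After multiplying $\phi_i$ by an integrating factor, we may assume that $\dot\phi_i$ has the sign of $\phi_{i-1}$. Suppose that $\phi_i$ has the signs $+,-,\dots$ at $t_1<\dots<t_r$. Then $\phi_{i-1}$ takes these signs in $(t_0,t_1),(t_1,t_2),\dots$, which gives (a).

Under the hypothesis of (b), take $r=r_i$. Then $\phi_i(t_r)\ne0=\phi_i(T)$, so $\phi_{i-1}$ takes the next sign of the alternating pattern in $(t_r,T)$.

Finally, maximality of $r_i$ gives $(-1)^{r_i-1}\phi_i(T)\ge0$. Each sign change in (c) thus requires a change of parity in the non-increasing sequence $r_i,\dots,r_j$. ∎

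We now deform the ring into a linear cascade. By an affine change of each coordinate, which preserves the form (2), assume that

$$s^0=-\mathbf 1,\qquad s^u=0.$$

Fix $k$ with $2k\le n$ and a compact interval $I\subset(\mu_{\min},\infty)$, possibly a single point. For $\mu\in I$ let

$$\ell_1=-x_1-1+2u/\mu,\qquad \ell_i=x_{i-1}-x_i\quad(i\ge2).$$

Define systems $\dot x=F(x,u)$ depending on $\lambda\in[0,2]$ as follows, where $i\ge2$:

$$
\begin{aligned}
F_1&=(1-\lambda)f_1+\lambda\ell_1,&F_i&=f_i,&&0\le\lambda\le1,\\
F_1&=\ell_1,&F_i&=(2-\lambda)f_i+(\lambda-1)\ell_i,&&1\le\lambda\le2.
\end{aligned}
$$

All these systems are monotone, have bounded forward solutions, and satisfy $F(-\mathbf 1,0)=0$. They have two further properties.

**F1.** For $i\ge2$, the function $F_i(x_{i-1},x_i)$ has a positive derivative in $x_{i-1}$, and $F_i(0,0)=0$. The function $F_1(x_n,x_1,u)$ is non-decreasing in $x_n$ and increasing in $u$, and $F_1(0,0,0)\le0$.

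**F2.** For $u=\mu$ there is no steady state with $-1\le x_n\le0$. For $u=0$ there is none with $-1<x_n\le0$, except the origin when $\lambda=0$.

Property F1 is immediate. To check F2 for $\lambda\le1$, note that such a steady state is $\kappa(a)$ with $a\in[-1,0]$. For $u=\mu$, the first component of $F$ there equals

$$(1-\lambda)(\mu g(a)-D(a))+\lambda(1-a)>0.$$

For $u=0$ it equals $-(1-\lambda)D(a)-\lambda(1+a)$, which is negative on $(-1,0]$ unless $\lambda=a=0$. For $\lambda\ge1$, solving the equations in order gives $x\gg0$ when $u=\mu$, and $x=-\mathbf 1$ when $u=0$.

From now on, $x(t)$ is the solution starting at $-\mathbf 1$ with input (1), where we also allow zero durations. It satisfies $x\ge-\mathbf 1$ at all times and $\dot x\gg0$ on $(0,\theta_1)$.

Choose $\delta>0$ such that, for all $(\mu,\lambda)\in I\times[0,2]$, the response to the constant input $\mu$ satisfies $x\ll0$ on $[0,\delta]$. Define two sets of triples $(\mu,\lambda,\theta)$:

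$$
\begin{aligned}
K_k&=\{\theta_1\ge\delta,\ \text{all }\theta_j\ge0,\ \dot x_n\ge0\text{ on }[\delta,T],\ x_n(T)\le0\},\\
\Omega_k&=\{\theta_1>\delta,\ \text{all }\theta_j>0,\ \dot x_n>0\text{ on }[\delta,T],\ x_n(T)<0\}.
\end{aligned}
$$

The function $\dot x_n=F_n(x_{n-1},x_n)$ is continuous in time and in the parameters. Hence $K_k$ is closed and $\Omega_k\subset K_k$ is open in $I\times[0,2]\times\mathbb R^{2k-1}$. For $s\ge0$ put

$$\Psi_s=\bigl(x_1(T+s),\dots,x_{2k-1}(T+s)\bigr).$$

**Lemma 2.** *Let $(\mu,\lambda,\theta)\in K_k$.*

*(a) We have $x(T)\ne0$ and $N^-(x(T))\le2k$.*

*(b) If $\Psi_0=0$, then $(\mu,\lambda,\theta)\in\Omega_k$.*

*(c) If $\lambda=0$ and $N^-(x(T))=2k$, then $(\mu,\lambda,\theta)\in\Omega_k$.*

*For $\lambda=2$, statement (b) holds for every train with $\theta_1\ge\delta$, without assuming membership of $K_k$.*

*Proof.* **A. Counting for $x$.** We work on $[\delta,T]$, recalling that $x(\delta)\ll0$. Let $w=F_1(x_n,0,u)$. By F1, Lemma 1 applies to the chain $w,x_1,\dots,x_n$. Denote its counts by $r_0,\dots,r_n$.

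Since $x_n$ is non-decreasing and non-positive, $w\le0$ when the input is off, and $w$ is non-decreasing during each pulse. Each pulse therefore contributes at most one plus sign to an alternating pattern. No minus sign follows a plus sign taken in a pulse that ends at $T$. Consequently

$$r_0\le2k-1,\quad\text{and equality requires }\theta_1>\delta\text{ and all }\theta_j>0. \tag{4}$$

**B. Counting for $y=\dot x$.** We work on $[0,T]$. Lemma 1 applies to the chain $y_1,\dots,y_n$, with $y_1$ in the role of $\phi_0$. Put $q_i=S(y_i)$.

Between switching times, $\dot y_1=ay_1+by_n$ with $by_n\ge0$. When the input is switched on, $y_1$ jumps upwards. Hence $y_1$ can cease to be positive only when the input is switched off, which happens at most $k-1$ times before $T$. As $y\gg0$ during the first pulse,

$$2k-1\ge q_1\ge\dots\ge q_n\ge1. \tag{5}$$

For $\lambda=2$, the first equation does not involve $x_n$, so (4) and (5) need no condition on $x_n$.

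**C. Proof of (a).** If $x(T)=0$, then Lemma 1(b) gives $r_0\ge n\ge2k$, contrary to (4). By Lemma 1(c), the sequence $x_1(T),\dots,x_n(T)$ has at most $2k-1$ sign changes. Thus $N^-(x(T))\le2k$.

**D. Proof of (b).** Lemma 1(b) gives $r_0\ge r_{2k-1}+2k-1$. Hence $r_0=2k-1$ and $r_{2k-1}=0$. By (4), the strict inequalities on $\theta$ hold. Since $n\ge2k$, we have $r_{n-1}=r_n=0$, so $x_n(T)<0$ by Lemma 1(b).

Next, $y_i(T)=F_i(0,0)=0$ for $2\le i\le2k-1$. By Lemma 1(b) and (5), $q_{2k-1}=1$, and so $q_{n-1}=1$. As $y_{n-1}$ is initially positive, it is never negative. Therefore $y_n>0$ on $(0,T]$.

**E. Proof of (c).** Let $l$ be the last index with $x_l(T)\ne0$. The sequence $x_1(T),\dots,x_l(T)$ has at least $2k-1$ sign changes. Lemma 1(c) and (4) give $r_0=2k-1$ and $r_l=0$. If $l<n$, then Lemma 1(b) would give $r_l>r_{l+1}\ge0$. Hence $l=n$ and $x_n(T)<0$. The strict inequalities on $\theta$ again follow from (4).

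It remains to show that $y_n>0$ on $[\delta,T]$. Suppose that $y_n(t^*)=0$ for some $t^*$ in this interval. Then $y_{n-1}$ is negative somewhere before $t^*$, so $q_{n-1}\ge2$. If $y_n(T)>0$, then $y_{n-1}$ is also positive somewhere after $t^*$, so $q_{n-1}\ge3$.

The sequence $y_2(T),\dots,y_{n-1}(T)$ has at most $2k-1-q_{n-1}$ sign changes. The vector $f(x(T),0)$ is obtained from it by adding a first entry and the last entry $y_n(T)$. If $y_n(T)=0$, this adds at most one sign change, and otherwise it adds at most two. In both cases the total is at most $2k-2$. By Proposition 3,

$$N^-(x(T))\le N^-(f(x(T),0))\le2k-2,$$

a contradiction. ∎

**Lemma 3.** *If $K_k$ is unbounded, then $2k>\nu+1$, and some train of fewer than $k$ pulses with magnitude in $I$ leads the ring (2) to $s^u$.*

*Proof.* The response to the constant input $\mu$ increases to a steady state, which has $x_n>0$ by F2. By compactness of $I\times[0,2]$, there is a time $L$ at which all these responses have $x_n>0$. Every pulse of a train starts from a state $x\ge-\mathbf 1$. By monotonicity, all pulses of the trains in $K_k$ are therefore shorter than $L$.

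Take an unbounded sequence in $K_k$. After passing to a subsequence, there is $j<k$ such that $\theta_{2j}\to\infty$ while $\mu,\lambda,\theta_1,\dots,\theta_{2j-1}$ converge. Their limit belongs to $K_j$. Along the corresponding solution, $x_n$ is non-decreasing and non-positive for all time, and $x_n(\delta)>-1$. So $x_n$ tends to a limit in $(-1,0]$.

On the $\omega$-limit set of this solution, $x_n$ is constant. By invariance and F1, the equations $i=n,\dots,2$ show in turn that $x_{n-1},\dots,x_1$ are constant there. The solution thus converges to a steady state. By F2, $\lambda=0$ and the limit is $s^u$.

Lemma 2(a), applied with $j$ in place of $k$, and Proposition 3 now give $\nu+1\le2j<2k$. ∎

**Lemma 4.** *Let $\delta$ be sufficiently small. If $K_k$ is bounded, then for every $\mu\in I$ the map $\theta\mapsto\Psi_0$ has non-zero Brouwer degree at $0$ on the set $\{\theta:(\mu,0,\theta)\in\Omega_k\}$.*

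*Proof.* By Lemma 2(b), $\Psi_0$ has no zeros on the relative boundary of $\Omega_k$. By homotopy invariance, it suffices to compute the degree for $\lambda=2$.

Use the linear coordinates $\sigma_j=T-T_{2k-1-j}$, so that $0<\sigma_1<\dots<\sigma_{2k-1}=T$. Let $v$ be the function on $(0,\infty)$ with values $\pm1$ that equals $1$ on $(0,\sigma_1)$ and changes sign exactly at the points $\sigma_j$. Solving the linear cascade gives

$$
x_i(T)=\int_0^\infty\frac{\sigma^{i-1}e^{-\sigma}}{(i-1)!}\,v(\sigma)\,d\sigma,
\qquad
\frac{\partial x_i(T)}{\partial\sigma_j}=2(-1)^{j-1}\frac{\sigma_j^{i-1}e^{-\sigma_j}}{(i-1)!}.
$$

The Jacobian determinant of $\Psi_0$ is a Vandermonde determinant times a factor of fixed sign. All zeros are therefore non-degenerate and contribute to the degree with the same sign. It remains to find one.

Let $Q$ minimise $\int_0^\infty|Q|e^{-\sigma}d\sigma$ among monic polynomials of degree $2k-1$. The first variation shows that $\operatorname{sgn}Q$ is orthogonal, with weight $e^{-\sigma}$, to all polynomials of degree at most $2k-2$. Hence $Q$ changes sign $2k-1$ times on $(0,\infty)$, since otherwise one of those polynomials would have the sign of $Q$ almost everywhere.

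Thus $v=-\operatorname{sgn}Q$ defines a train with $\Psi_0=0$, whose durations depend only on $k$. We take $\delta$ smaller than its first duration. By the last assertion of Lemma 2, this train lies in $\Omega_k$. ∎

### Proof of Theorem 2

Choose $\delta$ as in Lemma 4. In statement 1 we have $2k<\nu<n$, and $K_k$ is bounded by Lemma 3. In statement 2 take $I=\{\mu\}$. If $K_k$ is unbounded, then Lemma 3 already provides a train leading to $s^u$. We may therefore assume that $K_k$ is compact. From now on $\lambda=0$.

**A. Keeping the humps for a finite time.** Suppose that $\Psi_s=0$ at a point of $K_k$ for some $s>0$. Then $x(T+s)$ has $2k-1$ consecutive zero entries. Since $n\ge2k$, this gives $N^+(x(T+s))\ge2k$. Proposition 1 and Lemma 2(a) imply

$$N^-(x(T+t))=2k\qquad\text{for }0\le t<s. \tag{6}$$

By Lemma 2(c), the point lies in $\Omega_k$. So none of the maps $\Psi_s$, $s\ge0$, vanishes on the relative boundary. By Lemma 4, all of them have non-zero degree.

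We now use the Leray–Schauder continuation principle [14]. It states that if a map on a bounded relatively open subset of $I\times\mathbb R^d$ is continuous up to the relative boundary, has no zeros there, and has non-zero degree on a slice, then its zero set contains a compact connected set projecting onto $I$. For each $s$ we obtain such a set $C_s$ of zeros $(\mu,\theta)$ of $\Psi_s$.

**B. Keeping the humps forever.** The sets $C_s$ lie in a fixed compact set. Along some sequence $s\to\infty$ they converge in the Hausdorff metric to a compact connected set $C$, which projects onto $I$.

Take a point of $C$. By (6) and upper semicontinuity, $N^+(x(T+t))\ge2k$ for all $t\ge0$. Proposition 1 and Lemma 2(a) then give

$$N^-(x(T+t))=2k\qquad\text{for all }t\ge0.$$

By Lemma 2(c), the point lies in $\Omega_k$. It is therefore a $k$-train during which $x_n$ increases and stays below $s^u_n$.

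**C. Identifying the limit.** The solution cannot converge to $s^0$ or $s^1$, because $N^-=0$ near these points. By Proposition 3 it converges to a $k$-hump wave or to $s^u$, and the latter requires $2k\ge\nu+1$. This proves statement 1 and the first claim of statement 2.

Finally, let $n$ be even and $k=n/2$. Along a wave with $n/2$ humps no coordinate could ever equal $s^u_i$, contrary to Proposition 3. The train therefore leads to $s^u$. ∎

### Proof of Theorem 3

**A. The targets have large codimension.** Let $p$ be a $k$-hump wave. Its derivative $\dot p$ is a Floquet solution with multiplier $1$, and $N^-(\dot p)\ge2k$ by Proposition 3. By Proposition 1 with $l=2k-1$, at least $2k-1$ multipliers lie outside the unit circle.

Apply the centre-stable manifold theorem [15] to a Poincaré map of $p$. It gives a neighbourhood $U$ of $p$ and a $C^1$ submanifold of the section, of codimension at least $2k-1$, that is met by every forward orbit contained in $U$. The $k$-hump waves form a separable space in the Hausdorff metric. So there are countably many such neighbourhoods with the property that each $k$-hump wave lies in one of them.

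Transporting the submanifolds by the flow, we find that the points attracted to $k$-hump waves lie in a countable union of $C^1$ submanifolds of $\mathbb R^n$ of codimension at least $2k-1$. The points attracted to $s^u$ lie in such a union of codimension $\nu$. None of these sets depends on $g$.

Write $E(g,\mu,\theta)=x(T)$ for the end point of an $m$-train. Let $Z$ be a compact subset of a $C^1$ submanifold of codimension $c>2m$, and let $R\subset(0,\infty)^{2m}$ be compact. Since $\mathcal G$ is open in a Banach space, it suffices to show that the closed set

$$\mathcal B=\{g\in\mathcal G:\ E(g,\mu,\theta)\in Z\text{ for some }(\mu,\theta)\in R\}$$

has empty interior.

**B. The derivative of $E$ in $g$ is surjective.** Suppose that a covector annihilates its range, and let $\psi$ solve the adjoint variational equation with this value at $T$. Then

$$\int_0^T\psi_1(t)\,\chi(x_1(t))\,u(t)\,dt=0$$

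for every smooth compactly supported perturbation $\chi$ of $g$.

We have $\dot x_1>0$ during the first pulse, and $x_1>s^0_1$ on $(0,T]$. Hence the values just above $s^0_1$ are taken only once, during an initial interval $(0,t_0)$ of the first pulse. Choosing $\chi$ supported in these values gives $\psi_1=0$ on $(0,t_0)$.

The adjoint equations have the form $\dot\psi_i=-a_i\psi_i-b_{i+1}\psi_{i+1}$ with $b_{i+1}>0$. They give $\psi_2=\dots=\psi_n=0$ on the same interval. So the covector is zero.

**C. Counting dimensions.** Fix $g\in\mathcal G$. By step B and compactness of $R$, there are perturbations $\chi_1,\dots,\chi_r$ such that the $C^1$ map

$$(\eta,\mu,\theta)\mapsto E\Bigl(g+\sum_j\eta_j\chi_j,\ \mu,\ \theta\Bigr)$$

is a submersion on a neighbourhood of $\{0\}\times R$. In this neighbourhood, the preimage of $Z$ lies in a $C^1$ manifold of dimension $r+2m-c<r$. Its projection to the $\eta$-space $\mathbb R^r$ has measure zero. Hence there are gains outside $\mathcal B$ arbitrarily close to $g$. ∎
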